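# The cost of computing compound tangent sets in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot's compound tangent set yields second order optimality conditions without gap, but it is defined by a limit over all approximating sequences. We ask how hard it is to compute. We consider constraints in finitely many variables, indexed by finitely many intervals, with finitely many contact points, each of finite order. The set is then described exactly by the nonnegativity of polynomials attached to the edges of Newton polygons, and the polygons are given by the value of a stochastic game. For rational Taylor data, emptiness of the set can be decided, and the second order test in a given direction evaluated to any precision, in time polynomial in the length of the data, the contact orders and the number of digits required. For convex problems satisfying Robinson's condition, quadratic growth can be decided exactly in such a time. When the orders are written in binary, the emptiness problem lies in NP ∩ coNP and is at least as hard as simple stochastic games. For planar index sets it is at least as hard as bounded second order cone feasibility.

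*Keywords:* Compound tangent sets; Complexity; Newton polygons; Optimality conditions; Second order conditions; Semi-infinite programming; Stochastic games

An optimality condition serves its purpose only when it can be checked. With finitely many constraints, checking the second order condition in a given direction amounts to solving a linear program. The matter is less clear for the problem

$$(\mathscr M)\qquad \text{minimize}\quad f(x)\quad\text{subject to } k(x)(s)\ge 0\ \text{ for each } s\in T_0 ,$$

where $x\in X:=\mathbb R^n$ and $k$ takes its values in a space of continuous functions. The necessary conditions of Kawasaki [13] and Cominetti [7] test optimality along parabolas, and their strict forms are not sufficient in general. Following an idea of Ioffe [11], Penot [17] closed this gap by means of the compound tangent set. For a convex set $C$, a point $\bar y\in C$ and a linear map $A$, the derivative of the constraint mapping, it is

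$$S(v):=\limsup_{(t,u)\to(0_+,v)}2t^{-2}\,(C-\bar y-tAu).$$

Here $u$ may approach $v$ at any rate, whereas parabolas correspond to $u-v=O(t)$. The determination of this set is left in [17] to each application, and semi-infinite programming is named as one of them. Our question is the following. When $C$ is the cone of nonnegative functions, what is this set, and what does it cost to compute it?

We answer it when the index set is a finite union of intervals and $\bar y$ has finitely many zeros, each of finite order. The limit can then be removed. Arcs $\sum_r t^rw_r$ with finitely many rational exponents $r\in[1,2]$ suffice, and these exponents do not depend on $v$. They are obtained from the value of a game played on the Taylor coefficients of $A$. The vectors $w_r$ are subject to an explicit semidefinite system (Theorem 2.1).

Games and semidefinite systems are both potential obstacles to fast algorithms. Our main point is that neither is an obstacle here. Each random move of the game has a variance bounded below in terms of the contact orders. This forces value iteration to converge quickly, and it also bounds the size of the solutions of the semidefinite system. For rational Taylor data we obtain the following picture.

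| Index set and contact orders | Deciding whether $S(v)\ne\emptyset$ |
|---|---|
| intervals, orders in unary | polynomial time |
| intervals, orders in binary | in NP ∩ coNP, at least as hard as simple stochastic games |
| discs in the plane, orders at most 10 | at least as hard as bounded second order cone feasibility |

In the first case the value of the second order test in a given direction can also be approximated in polynomial time. For convex problems satisfying Robinson's condition, quadratic growth can be decided exactly.

Let us compare these results with earlier work. Parabolic tangent sets to cones of nonnegative functions are computed in [13] and [8]. Explicit conditions without gap for $(\mathscr M)$ are known when $\bar y$ grows quadratically away from its zero set, under regularity assumptions on that set; see Shapiro [19] and Bonnans, Cominetti and Shapiro [4]. The theories of second order regularity [4] and parabolic regularity [14] describe situations in which parabolas suffice, and Example 3.2 shows that they need not suffice here. The general conditions of [2,6,12,17] still contain a limit over all approximating sequences. We know of no earlier exact evaluation of this limit for contacts of arbitrary finite order, nor of any study of its complexity.

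Several of our tools are borrowed. The link between orders of magnitude in semidefinite systems and stochastic games is due to Allamigeon, Gaubert and Skomra [1], and our encoding of games is modelled on theirs and on that of Bodirsky, Loho and Skomra [3]. Reading the sign of a polynomial on the edges of a Newton polygon is the idea of Viro's patchworking [21]. Dominating inner terms through the arithmetic-geometric inequality is as in Reznick [18]. Lemma 4.2 is a form of facial reduction [5].

Section 1 introduces the game and Section 2 computes the compound tangent set. Section 3 derives the optimality conditions. The algorithms are given in Section 4 and the hardness results in Section 5.

## 1. A game on the Taylor coefficients

Let $T$ be a disjoint union of finitely many compact intervals of positive length. Let $Z$ be the space of continuous functions on $T$ and $C$ its cone of nonnegative functions. All spaces carry the sup norm. We fix $\bar y\in C$ and a linear map $A:X\to Z$. Thus $z\in S(v)$ iff there exist $t_\iota\to0_+$, $u_\iota\to v$, $z_\iota\to z$ with $\bar y+t_\iota Au_\iota+\frac12t_\iota^2z_\iota\ge0$.

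Near a zero $s_i$ of $\bar y$ we use the coordinate $\sigma=s-s_i$, or $\sigma=s_i-s$ if $s_i$ is a right end point. We set $\Sigma_i=\mathbb R$ if $s_i$ is interior and $\Sigma_i=\mathbb R_+$ otherwise. In Sections 1–4 we assume:

**(F)** *The function $\bar y$ has finitely many zeros $s_1,\dots,s_m$, with $m\ge1$. For each $i$ there are an integer $d_i\ge1$, a number $\alpha_i>0$ and linear forms $\ell_{ij}$ such that, for each $x\in X$, near $s_i$,*

$$\bar y=\alpha_i\sigma^{d_i}+o(|\sigma|^{d_i}),\qquad Ax=\sum_{0\le j<d_i}\ell_{ij}(x)\sigma^j+O(|\sigma|^{d_i}).$$

This holds for smooth data when $\bar y$ has a zero and is flat at none of its zeros. Note that $d_i$ is even when $\Sigma_i=\mathbb R$. We put $d=\max_i d_i$.

Let $N$ be the set of pairs $(i,j)$, $0\le j<d_i$, with $j=0$ or $\ell_{ij}\neq0$. Let $N_+$ consist of those for which $\sigma^j\ge0$ on $\Sigma_i$, and let $J_i=\{j:(i,j)\in N_+\}\cup\{d_i\}$.

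A *defect* of $x\in X$ is a pair $(i,j)\in N$ such that $\ell_{ij}(x)\sigma^j$ takes a negative value on $\Sigma_i$. For $\mu\in N_+$ this means $\ell_\mu(x)<0$, and for $\mu\in N\setminus N_+$ it means $\ell_\mu(x)\ne0$.

A *bracket* of $(i,j)$, $j>0$, is a pair $p<j<q$ with $p,q\in J_i$. Its weight is $\theta=(q-j)/(q-p)$. Each $g\in\mathbb R^{N_+}$ is extended by $g_{id_i}=0$, and we define

$$\kappa_{i0}(g)=2,\qquad \kappa_{ij}(g)=\min_{(p,q)}\big[\theta g_{ip}+(1-\theta)g_{iq}\big]\quad(j>0),$$

$$\pi(x,g)=\max\big(\{1\}\cup\{\kappa_\mu(g):\mu\text{ is a defect of }x\}\big),$$

$$\Phi_\nu(g)=\min\big(\{2\}\cup\{\pi(x,g):\ell_\nu(x)>0\}\big)\qquad(\nu\in N_+).$$

There are finitely many possible sets of defects, so $\Phi:\mathbb R^{N_+}\to[1,2]^{N_+}$ is continuous and nondecreasing.

The map $\Phi$ is the dynamic programming operator [20] of the following game. At $\nu\in N_+$ the minimizing player either pays $2$ or proposes $x$ with $\ell_\nu(x)>0$. The opponent either accepts the payment $1$ or points out a defect $(i,j)$ of $x$. If $j=0$ the payment is $2$. Otherwise the first player names a bracket, and the play moves to $(i,p)$ with probability $\theta$ and to $(i,q)$ with probability $1-\theta$. It ends without payment at $(i,d_i)$. The idea is that a coefficient can reach the size $t^{g_\nu}$ only if the defects it entails are covered by positive terms on both sides.

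For $\delta\ge0$ let $\phi_\delta(r)=r+\delta r(4-r)$. This function increases on $[0,2]$. We apply it to vectors coordinatewise.

**1.1 Lemma.** *Let $g\in[1,2]^{N_+}$ and $\delta\ge0$.*

(a) *If the bracket $(p,q)$ attains $\kappa_{ij}(g)$, then $(g_{ip}-g_{iq})/(q-p)\ge1/d$.*

(b) $\Phi(\phi_\delta(g))\le\phi_\delta(\Phi(g))-\delta/d^2$.

**Proof.** Let $a$ be the quotient in (a), so that $\kappa_{ij}(g)=g_{ip}-(j-p)a$. Comparison with the bracket $(p,d_i)$ gives $a\ge g_{ip}/(d_i-p)\ge1/d$. Since $\phi_\delta$ is quadratic and vanishes at $0$,

$$\kappa_{ij}(\phi_\delta(g))\le\theta\phi_\delta(g_{ip})+(1-\theta)\phi_\delta(g_{iq})=\phi_\delta(\kappa_{ij}(g))-\delta(j-p)(q-j)a^2\le\phi_\delta(\kappa_{ij}(g))-\delta/d^2 .$$

Let $r=\Phi_\nu(g)$ and note that $r\le\phi_\delta(r)-\delta/d^2$. This proves (b) at $\nu$ when $r=2$. When $r<2$, choose $x$ with $\ell_\nu(x)>0$ and $\pi(x,g)=r$. All its defects have $j>0$, so the displayed inequality yields $\pi(x,\phi_\delta(g))\le\phi_\delta(r)-\delta/d^2$. □

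**1.2 Proposition.** *The map $\Phi$ has a unique fixed point $e$. Moreover:*

(a) *the iterates of the constant vector $2$ satisfy $e\le\Phi^l(2)\le e+4\,(1-1/(4d^2))^l$;*

(b) *if $g\in[1,2]^{N_+}$, $\epsilon\ge0$ and $\Phi(g)\le g+\epsilon$, then $e\le g+8d^2\epsilon$;*

(c) *$e$ is rational, with a common denominator at most $(2d)^{|N_+|}$.*

**Proof.** The iterates $\Phi^l(2)$ decrease to a fixed point. Let $e$ be any fixed point. As $r(4-r)\le4$, Lemma 1.1 gives $\Phi(\phi_\delta(e))\le\phi_{\delta'}(e)$ with $\delta'=\delta(1-1/(4d^2))$. Since $e\le2\le\phi_1(e)$, we obtain (a), and hence uniqueness.

Assertion (b) is trivial if $8d^2\epsilon\ge1$. Otherwise take $\delta=2d^2\epsilon$. Then $\phi_\delta$ is 2-Lipschitzian on $[1,2]$, so that

$$\Phi(\phi_\delta(g))\le\phi_\delta(g)+2\epsilon-\delta/d^2=\phi_\delta(g).$$

The iterates of $\phi_\delta(g)$ therefore decrease to $e$, whence $e\le\phi_\delta(g)\le g+4\delta$.

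For (c), observe that each $e_\nu$ equals $1$ or $2$, or satisfies an equation

$$(q-p)e_\nu=(q-j)e_{ip}+(j-p)e_{iq}$$

in which $e_{ip}>e_\nu$, by Lemma 1.1(a). Choosing one equation for each $\nu$, we get a square integer system whose rows have $\ell^1$ norm at most $2d$. Suppose the homogeneous system has a solution $\xi$ with $\max\xi>0$. Among the indices at which this maximum is attained take $\nu$ with $e_\nu$ largest. Its equation is of the displayed kind and forces $\xi_{ip}=\xi_\nu$, contradicting $e_{ip}>e_\nu$. Thus the system is nonsingular, and (c) follows from Cramer's rule and Hadamard's inequality. □

## 2. The compound tangent set to the positive cone

Let $j\mapsto\rho_{ij}$ be the largest convex function on $[0,d_i]$ with $\rho_{ij}\le e_{ij}$ for $j\in J_i$. We call it the *Newton polygon* at $s_i$. Its *vertices* are $0$, $d_i$ and its break points, and they all lie in $J_i$. Its *edges* are the intervals between consecutive vertices.

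The last edge has slope at most $-1/d$, hence so have all edges. By convexity $\rho_\mu\le\kappa_\mu(e)$ for $\mu\in N$. At a vertex $\nu\in N_+$ we have $\rho_\nu=e_\nu$, and $e_\nu<\kappa_\nu(e)$ unless $\nu=(i,0)$ and $e_\nu=2$.

Let $R$ consist of $1$, $2$ and the numbers $\rho_\mu\ge1$, $\mu\in N$. For $r\in R$ let

$$X_r=\{x\in X:\ \ell_\mu(x)=0\text{ whenever }\rho_\mu>r\}.$$

These subspaces increase with $r$, and $X_2=X$. To $w=(w_r)\in\prod_{r\in R}X_r$ and $\zeta\in\mathbb R^m$ we attach coefficients $\gamma_{ij}$. We put $\gamma_{id_i}=\alpha_i$ and, for $\mu=(i,j)\in N$,

$$\gamma_\mu=\begin{cases}0&\text{if }\rho_\mu<1,\\ \ell_\mu(w_{\rho_\mu})&\text{if }1\le\rho_\mu<2,\\ \ell_\mu(w_2)+\frac12\zeta_i&\text{if }\rho_\mu=2\ \ (\text{so that }j=0).\end{cases}$$

The remaining coefficients are $0$. The *edge polynomial* of an edge $[p,q]$ is $\sum_{j=p}^q\gamma_{ij}\sigma^j$.

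We call $(w,\zeta)$ a *solution* if each edge polynomial is nonnegative on the corresponding $\Sigma_i$. This is a semidefinite representable condition [16]. A solution is *strict* if each $\gamma_{ij}$ at a vertex is positive and each edge polynomial is positive on $\Sigma_i\setminus\{0\}$. Finally let

$$Q(v)=\{\zeta\in\mathbb R^m:\ \text{there is a solution }(w,\zeta)\text{ with }w_1=v\}.$$

**2.1 Theorem.** *Under assumption* (F), *for each $v\in X$,*

$$S(v)=\{z\in Z:\ (z(s_1),\dots,z(s_m))\in Q(v)\}.$$

*Moreover, for each $z\in S(v)$ there exist $(u_t,z_t)\to(v,z)$ as $t\to0_+$ such that $\bar y+tAu_t+\frac12t^2z_t\ge0$ for all small $t>0$.*

When $d\le2$ one has $\kappa_{i1}(e)\le1$, so that $R=\{1,2\}$ and one is back to parabolas.

The proof rests on an a priori estimate and on the existence of a strict solution. When the $\alpha_i$ and $\ell_\mu$ are rational, a constant is called *moderate* if its logarithm is bounded by a fixed polynomial in $d$ and in the length of the data.

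**2.2 Proposition.** *There is a constant $K$, moderate for rational data, with the following property. Let $0<t<1$ and $\|x\|\le t$. For each $i$ let $P_i=\sum_{j=0}^{d_i}c_{ij}\sigma^j$ be nonnegative on $\Sigma_i$, with*

$$|c_{i0}-\ell_{i0}(x)|\le t^2,\qquad c_{ij}=\ell_{ij}(x)\ \ (0<j<d_i),\qquad c_{id_i}\le\alpha_i+1 .$$

*Then $|c_\mu|\le Kt^{\rho_\mu}$ for each $\mu\in N$.*

**Proof.** For $s>0$ let $G_i(s)=\max_{p\in J_i}c_{ip}^+s^p$. On $[0,s]$ we have $0\le P_i\le2(d+1)G_i(s)$; when $\Sigma_i=\mathbb R$ this follows from $P_i(\sigma)\le P_i(\sigma)+P_i(-\sigma)$. Lagrange interpolation at equidistant points gives a moderate $K_0\ge1$ with

$$|c_{ij}|\,s^j\le K_0G_i(s)\qquad\text{for all }i,\ j\text{ and }s>0.\tag{1}$$

Let $K_1$ be the largest of the numbers $\alpha_i+1$ and $\|\ell_\mu\|+1$. Define $g\in[1,2]^{N_+}$ by $t^{g_\nu}=\max(t^2,c_\nu/K_1)$. Then $c_{ip}^+\le K_1t^{g_{ip}}$ for $p\in J_i$. We claim that

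$$|\ell_\mu(x)|\le K_0K_1t^{\kappa_\mu(g)}\qquad\text{for each defect }\mu=(i,j)\text{ of }x.\tag{2}$$

For $j=0$ this follows from $c_{i0}\ge0$. For $j>0$, the number $\kappa_\mu(g)$ is the height at $j$ of the lower convex hull of the points $(p,g_{ip})$, $p\in J_i\setminus\{j\}$. Let $p\mapsto b-ap$ support this hull at $j$. The index $j$ contributes nothing to $G_i$, so $G_i(t^a)\le K_1t^b$, and (1) yields (2).

Now fix $\nu\in N_+$, put $r=\Phi_\nu(g)$ and suppose $r>1$. Let $H=\{\mu\in N:\kappa_\mu(g)\ge r\}$. By the definition of $\Phi$, the form $\ell_\nu$ is nonpositive on the polyhedral cone of vectors without defect in $H$. By the Farkas lemma,

$$\ell_\nu=\sum_{\mu\in H}\lambda_\mu\ell_\mu,\qquad\text{with }\lambda_\mu\le0\text{ for }\mu\in H\cap N_+ .$$

There are finitely many pairs $(\nu,H)$, and we may take basic solutions, so the $\lambda_\mu$ have a common bound, moderate for rational data. At $x$, only defects contribute positive terms to this sum. Hence (2) gives $t^{g_\nu}\le K_2t^{r}$ for a constant $K_2\ge1$, again moderate. The same inequality is trivial when $r=1$.

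Define $\epsilon$ by $t^{-\epsilon}=K_2$. We have shown that $\Phi(g)\le g+\epsilon$. Proposition 1.2(b) gives

$$c_{ip}^+\le K_1K_2^{8d^2}t^{e_{ip}}\qquad(p\in J_i).$$

Applying (1) with $s=t^a$, where $-a$ is the slope of an edge containing $j$, we obtain the result with $K=K_0K_1K_2^{8d^2}$. □

Let us say that $(w,\zeta)$ is *well signed* if, in each nonzero edge polynomial, the lowest and highest nonzero terms have positive coefficients and exponents in $J_i$. Every solution is well signed. The converse holds after a rescaling which leaves $w_1$ unchanged.

**2.3 Lemma.** *Let $(w,\zeta)$ be well signed. For an integer $L\ge0$, multiply $w_r$ by $2^{\lceil Lr(r-1)\rceil}$ and $\zeta$ by $2^{2L}$. For $L$ large, each nonzero edge polynomial, with extreme exponents $p\le q$, satisfies*

$$|\gamma_{ij}|\le\frac1{2d}\,\gamma_{ip}^{\theta}\gamma_{iq}^{1-\theta}\qquad\Big(p<j<q,\ \ \theta=\frac{q-j}{q-p}\Big),\tag{3}$$

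*and is positive on $\Sigma_i\setminus\{0\}$. For rational $(w,\zeta)$ and rational data, $L$ may be taken polynomial in $d$ and in their length.*

**Proof.** Each nonzero $\gamma_{ij}$, including $\gamma_{id_i}$, is multiplied by $2^{\lceil L\rho_{ij}(\rho_{ij}-1)\rceil}$. Along an edge $\rho$ is affine, with slope at most $-1/d$. Hence the ratio $|\gamma_{ij}|/(\gamma_{ip}^\theta\gamma_{iq}^{1-\theta})$ is multiplied by at most $2^{1-L/d^2}$. This gives (3) and the bound on $L$. Positivity follows from

$$\gamma_{ip}^\theta\gamma_{iq}^{1-\theta}|\sigma|^j\le\gamma_{ip}\sigma^p+\gamma_{iq}\sigma^q\qquad(\sigma\in\Sigma_i).\qquad\square$$

**2.4 Lemma.** *There is a strict solution, and strict solutions are dense among solutions.*

**Proof.** For each vertex $\nu\in N_+$ with $e_\nu<2$ choose $x_\nu$ with $\ell_\nu(x_\nu)>0$ and $\pi(x_\nu,e)=e_\nu$. Suppose $\ell_\mu(x_\nu)\ne0$. If $\mu$ is a defect of $x_\nu$, then $\rho_\mu\le\kappa_\mu(e)\le e_\nu$. If not, then $\mu\in N_+$ and $\ell_\mu(x_\nu)>0$, so that $\rho_\mu\le e_\mu=\Phi_\mu(e)\le e_\nu$. Therefore $x_\nu\in X_{e_\nu}$.

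If $\mu$ is a vertex with $e_\mu=e_\nu$, then $\kappa_\mu(e)>e_\nu$. So $\mu$ is not a defect of $x_\nu$, and $\ell_\mu(x_\nu)\ge0$.

Let $w_r$ be the sum of the $x_\nu$ with $e_\nu=r$ for $r<2$, let $w_2=0$ and let $\zeta=(1,\dots,1)$. All vertex coefficients are then positive, and Lemma 2.3 produces a strict solution. The coefficients depend affinely on $(w,\zeta)$, and a solution has nonnegative vertex coefficients. Hence any proper convex combination of a solution and a strict solution is strict. □

**2.5 Lemma.** *Let $(w,\zeta)$ be a strict solution, let $x(t)=\sum_{r\in R}t^rw_r$, and let $z\in Z$ satisfy $z(s_i)=\zeta_i$ for all $i$. For small $t>0$ the polynomials*

$$P_{i,t}=\alpha_i\sigma^{d_i}+\sum_{j<d_i}\ell_{ij}(x(t))\sigma^j+\tfrac12t^2\zeta_i$$

*are positive on $\Sigma_i$, and $\bar y+Ax(t)+\frac12t^2z$ is positive on $T$.*

**Proof.** By construction $P_{i,t}=\sum_j(\gamma_{ij}+o(1))\,t^{\rho_{ij}}\sigma^j$. Let $W=\max_jt^{\rho_{ij}}|\sigma|^j$, the maximum being over the integers of $[0,d_i]$. We claim that $P_{i,t}/W$ has a positive lower bound on $\Sigma_i$, uniformly for small $t$.

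Consider any sequence of pairs $(t,\sigma)$ with $t\to0_+$ and $\sigma\in\Sigma_i$. Passing to a subsequence, we may suppose that $\sigma/t^a$ converges in $[-\infty,\infty]$ for each edge slope $-a$. If one of these limits $\sigma^*$ is finite and nonzero, then $P_{i,t}/W$ tends to a positive multiple of the corresponding edge polynomial at $\sigma^*$. Otherwise $|\sigma|/t^a$ tends to $\infty$ on the edges to the left of some vertex $j$, and to $0$ on those to its right. The term of index $j$ then dominates all others, and $P_{i,t}/W\to\gamma_{ij}>0$. This proves the claim.

By (F) and the continuity of $z$, the difference between $\bar y+Ax(t)+\frac12t^2z$ and $P_{i,t}$ is $o(|\sigma|^{d_i}+t^2)=o(W)$ as $(t,\sigma)\to(0,0)$. This gives positivity on fixed neighborhoods of the $s_i$. Outside them $\bar y$ has a positive lower bound. □

**Proof of Theorem 2.1.** The pairs $(v,z)$ for which a family $(u_t,z_t)$ exists as in the statement form a closed set. By Lemma 2.5, with $u_t=x(t)/t$, this set contains the pairs arising from strict solutions. By Lemma 2.4 it contains each $(v,z)$ with $(z(s_i))_i\in Q(v)$.

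Conversely let $z\in S(v)$ and $\zeta_i=z(s_i)$. Dropping the index of the defining sequence, we have $t\to0_+$, $x=tu$, $u\to v$ and $z'\to z$, with $\bar y+Ax+\frac12t^2z'\ge0$. For $0<\epsilon\le1$ put

$$P_i^\epsilon=(\alpha_i+\epsilon)\sigma^{d_i}+\sum_{j<d_i}\ell_{ij}(x)\sigma^j+t^2\big(\tfrac12\zeta_i+\epsilon\big).$$

On a fixed neighborhood of $s_i$ this polynomial eventually majorizes $\bar y+Ax+\frac12t^2z'$. On the rest of $\Sigma_i$ it is eventually positive, because its lower coefficients tend to $0$. Proposition 2.2, applied with a constant multiple of $t$, gives $\ell_\mu(x)=O(t^{\rho_\mu})$ for $\mu\in N$.

Choose subspaces $Y_r$ with $X_r=\bigoplus_{r'\le r}Y_{r'}$, and write $x=\sum_r x_r$ accordingly. For $r>1$ the projection onto $Y_r$ vanishes on the common kernel of the forms $\ell_\mu$ with $\rho_\mu\ge r$, so it factors through these forms. Hence $x_r=O(t^r)$, which also holds for $r=1$. Along a subsequence $t^{-r}x_r\to w_r\in X_r$, and $w_1=v$.

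Consider an edge on which $\rho_{ij}=b-aj$; outside this edge $\rho_{ij}>b-aj$. For $\sigma\in\Sigma_i$, the nonnegative numbers $t^{-b}P_i^\epsilon(t^a\sigma)$ converge to the value at $\sigma$ of the edge polynomial of $(w,\zeta)$, with $\alpha_i$ and $\frac12\zeta_i$ increased by $\epsilon$. Letting $\epsilon\to0$, we see that $(w,\zeta)$ is a solution. □

**2.6 Corollary.** *Each solution satisfies $|\gamma_\mu|\le K(1+\|w_1\|+\|\zeta\|)^2$ for $\mu\in N$.*

**Proof.** For a strict solution, apply Proposition 2.2 to the $P_{i,t}$, with $(1+\|w_1\|+\|\zeta\|)t$ in place of $t$, and let $t\to0$. The general case follows by density. □

The following example shows that the contact points interact, so that the exponents cannot be read off one point at a time.

**2.7 Example.** Let $X=\mathbb R^3$. Let $T$ consist of three copies of $[-1,1]$, on which $\bar y+Ax$ equals respectively

$$s^4+x_1s+x_2,\qquad s^6+x_1s^2+x_2s,\qquad s^8+x_3s^3+x_2 .$$

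One has $e_{20}=2$, $e_{22}=\frac34e_{10}$ and $e_{10}=e_{30}=\frac12(e_{20}+e_{22})$. Thus $e_{22}=\frac65$ and $e_{10}=\frac85$. The space $X_1$ is $\{x_1=x_2=0\}$. For $v\in X_1$, with two real unknowns $y_1,y_2$, the edge polynomials are

$$\sigma^4+y_1\sigma+y_2,\qquad y_1\sigma^2+y_2\sigma+\tfrac12\zeta_2,\qquad\sigma^6+y_1\sigma^2,\qquad\sigma^8+v_3\sigma^3+y_2 .$$

They are nonnegative iff $y_1,y_2,\zeta_2\ge0$ and

$$27y_1^4\le256y_2^3,\qquad y_2^2\le2\zeta_2y_1,\qquad 8^8y_2^5\ge3^35^5v_3^8 .$$

Eliminating $y_1$ and $y_2$, we find

$$S(v)=\{z:\ z(s_2)\ge2^{-9}\,3^{3/2}\,5^{5/4}\,v_3^2\}.$$

The curvature appears at $s_2$, although $Av$ vanishes identically near $s_2$. For $v_3\ne0$ the parabolic tangent set to $C$ at $\bar y$ in the direction $Av$ is empty.

## 3. Semi-infinite programming and max functions

Let $h:X\to Z$ be twice differentiable at $\bar x$, in the sense that it has a second order Taylor expansion in norm there. Suppose $\bar y=h(\bar x)\in C$ and $A=h'(\bar x)$ satisfy (F). We put

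$$F(x)=\max_{s\in T}\,(-h(x)(s)),$$

so that $F(\bar x)=0$.

For a feasible point $\bar x$ of $(\mathscr M)$ we take $T=T_0\sqcup[0,1]$, with $h=k$ on $T_0$ and $h(x)(s)=s+f(\bar x)-f(x)$ on $[0,1]$. This adds one zero of order one. Scalar inequality constraints can be included in the same way. A local solution $\bar x$ of $(\mathscr M)$ is then a local minimizer of $F$.

Let us set $\mathbf 1=(1,\dots,1)$ and

$$\omega(v)=\big((h''(\bar x)vv)(s_i)\big)_{i},\qquad \Theta(v)=\inf\{\beta\in\mathbb R:\ \omega(v)+\beta\mathbf 1\in Q(v)\},$$

$$\Lambda=\Big\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_i\ell_{i0}=0\Big\}.$$

Thus $\Lambda$ is the set of Fritz John multipliers. By Theorem 2.1, $Q(v)$ is closed and convex. It is stable under addition of $\mathbb R^m_+$ and of the vectors $(\ell_{i0}(x))_i$, $x\in X$.

The next statement specializes the conditions of [17]. What is new is that $\Theta(v)$ is now the value of an explicit semidefinite program.

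**3.1 Theorem.** *Under the preceding assumptions:*

(a) *The functions $u\mapsto2t^{-2}F(\bar x+tu)$ epi-converge to $\Theta$ as $t\to0_+$.*

(b) *If $\bar x$ is a local minimizer of $F$, then $\Theta\ge0$. One has $F(x)\ge c\|x-\bar x\|^2$ near $\bar x$, for some $c>0$, iff $\Theta(v)>0$ for all $v\ne0$.*

(c) *For $(\mathscr M)$, the growth in* (b) *implies quadratic growth of $f$ on the feasible set. The converse holds under Robinson's condition that $k(\bar x)+k'(\bar x)\bar w>0$ on $T_0$ for some $\bar w$.*

(d) *If $\Theta(v)$ is finite, then*

$$\Theta(v)=\max_{\lambda\in\Lambda}\Big[\inf_{\zeta\in Q(v)}\langle\lambda,\zeta\rangle-\langle\lambda,\omega(v)\rangle\Big].$$

**Proof.** The inequality $2t^{-2}F(\bar x+tu)\le\beta$ reads

$$\bar y+tAu+\tfrac12t^2\big(h''(\bar x)vv+\beta+o(1)\big)\ge0,$$

where $o(1)\to0$ in $Z$ as $(t,u)\to(0_+,v)$. So the two assertions of Theorem 2.1 give the two halves of (a). Assertion (b) follows from (a) and the compactness of the unit sphere.

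The first part of (c) is clear. For the converse, suppose $F(\bar x+x)\le o(t^2)$ along a sequence with $t=\|x\|\to0_+$. For $\delta>0$ let $x'=(1-\delta t^2)x+\delta t^2\bar w$. Then

$$k(\bar x+x')=(1-\delta t^2)k(\bar x+x)+\delta t^2\big(k(\bar x)+k'(\bar x)\bar w\big)+o(t^2)$$

is eventually positive, while $f(\bar x+x')-f(\bar x)\le(\delta f'(\bar x)\bar w+o(1))t^2$. As $\delta$ is arbitrary, quadratic growth fails.

In (d) the inequality $\ge$ is immediate. For the reverse one, take a hyperplane supporting $Q(v)$ at its boundary point $\omega(v)+\Theta(v)\mathbf 1$. By the stability properties of $Q(v)$, its inner normal is a positive multiple of some $\lambda\in\Lambda$. □

In particular one multiplier per direction suffices here, whereas in [17, Theorem 3.5] the multiplier may also depend on the second order vector.

**3.2 Example.** Let us minimize $x_3+x_2^2-cx_1^2$ subject to

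$$s^6+x_1s^3+x_2s+x_3\ge0\qquad(-1\le s\le1),$$

at $\bar x=0$. Both coordinates of $e$ equal $2$, and $X_1=\{x_2=x_3=0\}$. For $v\in X_1$ we must find the least $b$ such that $\sigma^6+v_1\sigma^3+y\sigma+b\ge0$ on $\mathbb R$ for some $y$. Now

$$\sigma^6+10\sigma^3-12\sigma+5=(\sigma^2+\sigma-1)^2(\sigma^2-2\sigma+5)$$

is nonnegative and has roots on both sides of $0$. Any competitor with $v_1=10$ differs from it by an affine function which is nonnegative at these roots, hence at $0$. So $b=5$ for $v_1=10$, and $b=v_1^2/20$ by homogeneity. Therefore $\Theta(v)=(\frac1{20}-c)v_1^2$ on $X_1$, and $\Theta=+\infty$ elsewhere.

The parabolic tangent set gives $v_1^2/4$ in place of $v_1^2/20$, and it is empty in the critical directions with $v_2\neq0$. So for $\frac1{20}<c<\frac14$ the origin satisfies the strict form of the conditions of [7,13] without being a local solution.

If the variable $x_2$ is removed, the correct constant becomes $\frac14$. If instead a term $x_4s^2$ is added to the constraint, it becomes $0$. In all three problems $\bar y$, $Av$ and the multiplier are the same. Thus the dependence of Penot's set on the whole map $A$ cannot be avoided.

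## 4. Polynomial algorithms

We now suppose that the numbers $\alpha_i$, the forms $\ell_\mu$ ($\mu\in N$), the quadratic forms $\omega_i$ and the direction $v$ are rational. They are given in binary, together with the integers $d_i$, the set $N$ and the types $\Sigma_i$. Locating the zeros of $\bar y$ is not part of the task.

**4.1 Theorem.** *Under assumption* (F), *each of the following can be done in time polynomial in $d$ and in the length of the data:*

(a) *compute $e$;*

(b) *decide whether $S(v)$ is empty;*

(c) *decide whether $\Theta(v)$ is $+\infty$, $-\infty$ or finite, and in the last case compute it within a given $\epsilon>0$, the time being also polynomial in $\log(1/\epsilon)$;*

(d) *when all the forms $\omega_i$ are negative semidefinite, decide whether $F$ has quadratic growth at $\bar x$.*

The hypothesis of (d) holds for $(\mathscr M)$ when $f$ is convex and $k(\cdot)(s)$ is concave for each $s$. We do not claim an exact determination of the sign of $\Theta(v)$ in (c). Nor can one expect (d) for general $\omega_i$, since it would then include the test of strict copositivity, which is NP-hard [15].

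The qualitative questions do not require semidefinite programming at all.

**4.2 Lemma.** *Let $e$ be known and let $V\subset X$ be a rational polyhedron. One can decide whether there is a solution with $w_1\in V$, in time polynomial in the length of the data and of $V$. The same holds under the additional requirement $\zeta=0$.*

**Proof.** For each edge we maintain a subinterval, either empty or with ends in $J_i$, which contains the exponents of its edge polynomial for every solution of the required kind. Initially it is the whole edge.

Let $\Pi$ be the polyhedron of pairs $(w,\zeta)$ of the required kind for which, on each edge, the coefficients outside the current interval vanish and those at its ends are nonnegative. It contains all the solutions sought, so there are none if $\Pi$ is empty.

Suppose an end coefficient vanishes identically on $\Pi$. We move that end inward to the next element of $J_i$, or we empty the interval if it was a single point. This is legitimate because solutions are well signed. It can happen at most $2|N_+|$ times, and each step uses polynomially many linear programs.

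If the process stops with $\Pi\neq\emptyset$, averaging gives a point of $\Pi$ at which all end coefficients are positive. This point is well signed. Lemma 2.3 turns it into a solution, and the rescaling preserves $w_1$ and the relation $\zeta=0$. □

**Proof of Theorem 4.1.** (a) For rational $g$, the number $\Phi_\nu(g)$ is $1$, $2$ or one of the $\kappa_\mu(g)$. For $1\le r<2$ one has $\Phi_\nu(g)\le r$ iff there is an $x$ with $\ell_\nu(x)\ge1$ and with no defect $\mu$ such that $\kappa_\mu(g)>r$. This is a linear feasibility problem, so $\Phi$ can be evaluated in polynomial time.

The denominators of $\Phi^l(2)$ divide $(d!)^l$. By Proposition 1.2(a), after $l=O(d^2|N_+|\log 2d)$ iterations the error is less than $\frac12(2d)^{-2|N_+|}$. By Proposition 1.2(c), continued fractions then recover $e$ exactly.

(b) Apply Theorem 2.1 and Lemma 4.2 with $V=\{v\}$.

(c) One has $\Theta(v)=+\infty$ iff $Q(v)=\emptyset$, so let $Q(v)\ne\emptyset$. Put $I=\{i:e_{i0}=2\}$. Only the $\zeta_i$ with $i\in I$ occur in the edge polynomials. Hence $\Theta(v)=-\infty$ if $I=\emptyset$.

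Let $i\in I$. Since $\kappa_{i'j}(e)<2$ for $j>0$, the relation $\Phi_{i0}(e)=2$ means that $\ell_{i0}\le0$ on the cone where all the $\ell_{i'0}$ are nonnegative. By the Farkas lemma there is a $\lambda\in\Lambda$ with $\lambda_i>0$. Evaluating the inequality which defines $S(v)$ at the zeros of $\bar y$, we also get

$$\langle\lambda,\zeta\rangle\ge0\qquad\text{for all }\lambda\in\Lambda,\ \zeta\in Q(v).\tag{4}$$

So for $I\neq\emptyset$ the value $\Theta(v)$ is finite and at least $-\|\omega(v)\|$.

It remains to approximate it. Run the procedure of Lemma 4.2 with $V=\{v\}$ and $\zeta$ free. It never discards a coefficient $\gamma_{i0}$ with $i\in I$, because $\zeta_i$ can always be increased. Let $\mathcal A$ be the rational affine space of pairs $(\gamma,\beta)$ such that $\gamma$ vanishes outside the final intervals and is attached to some $(w,\omega(v)+\beta\mathbf 1)$ with $w_1=v$.

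The procedure and Lemma 2.3 give a solution $(w,\zeta)$ of polynomial length which satisfies (3) and has positive end coefficients. Choose $\beta_0$ with $\omega(v)+\beta_0\mathbf 1\ge\zeta$. Raising $\zeta$ only raises end coefficients, so we obtain a point $(\gamma^0,\beta_0)\in\mathcal A$ with the same properties. Let

$$\Omega=\{(\gamma,\beta)\in\mathcal A:\ \beta\le\beta_0+1\text{ and all edge polynomials are nonnegative}\}.$$

Then $\Theta(v)$ is the minimum of $\beta$ on the closed convex set $\Omega$.

Inequality (3) with $1/d$ in place of $1/(2d)$ still implies nonnegativity. Hence $\Omega$ contains a ball of $\mathcal A$ centered at $(\gamma^0,\beta_0)$ whose radius has a moderate inverse. By (4) and Corollary 2.6, $\Omega$ lies in a ball of moderate radius. Membership of a rational point in $\Omega$ is decided in polynomial time by Sturm's method.

A linear form can be minimized within $\epsilon$ over a convex body given by a known inner ball, a known outer ball and a polynomial membership test. The time required is polynomial in the length of these data and in $\log(1/\epsilon)$ [10, Section 4.3]. This proves (c).

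(d) By Theorem 3.1, growth fails iff $\omega(v)\in Q(v)$ for some $v\ne0$. Let $V_0$ be the set of $v$ with $\omega_i(v)=0$ for all $i\in I$. It is a rational subspace, because the $\omega_i$ are semidefinite. Each $i\in I$ is charged by some multiplier, and $\omega\le0$. So (4) shows that $\omega(v)\in Q(v)$ iff $v\in V_0$ and $0\in Q(v)$. It suffices to apply Lemma 4.2, with $\zeta=0$, to the $2n$ polyhedra $\{v\in V_0:v_l=\pm1\}$. □

## 5. The limits of tractability

Theorem 4.1 is polynomial in $d$ rather than in $\log d$, and it concerns one-dimensional index sets. We now show that removing either restriction would mean solving another well-known problem in polynomial time.

A *simple stochastic game* [9] is played on a graph with $M\ge2$ vertices. Two of them are sinks, Win and Lose. Each other vertex $u$ has two successors $u',u''$ and is of type max, min or average, according as the successor is chosen by Max, by Min or by a fair coin. The game is *stopping* if a sink is reached almost surely from each vertex, for each pair of positional strategies.

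For a stopping game, the optimal probability $\operatorname{val}(u)$ of reaching Win is achieved by positional strategies. It is the maximum, the minimum or the mean of $\operatorname{val}(u')$ and $\operatorname{val}(u'')$, according to the type of $u$. It is rational, with denominator at most $4^M$. The associated problem is to decide whether $\operatorname{val}(o)\ge\frac12$ for a given vertex $o$; see [3,9].

**5.1 Theorem.** *For rational data satisfying* (F), *with the orders written in binary, the problem of deciding whether $S(v)\neq\emptyset$ belongs to* NP ∩ coNP. *The decision problem for stopping simple stochastic games reduces to it in polynomial time.*

**Proof.** By Proposition 1.2(c), $e$ has polynomial length. The relation $\Phi(e)=e$ characterizes $e$ and can be checked by linear programming. Given $e$, Lemma 4.2 decides the question in polynomial time. So $e$ is a certificate for either answer.

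Given a game, put $D=32^M$. Take a variable $x_u$ for each vertex and one more variable $x_0$, and let $v$ be the unit vector of $x_0$. Place each of the following polynomials on its own copy of $[0,1]$, the leading monomial being $\bar y$ and the rest being $Ax$:

- $s-x_{\rm Lose}$;
- $s+x_{u'}+x_{u''}-x_u$, for $u$ of type max;
- $s+x_{u'}-x_u$ and $s+x_{u''}-x_u$, for $u$ of type min;
- $s^D+x_{u''}s^2-x_us+x_{u'}$, and the same with $u',u''$ exchanged, for $u$ of type average;
- $s^{3D+1}-x_0s^{D+1}+x_o$.

Suppose $\operatorname{val}(o)\ge\frac12$. For $0<t<1$ take $x_0=t$ and

$$x_u=t^{(1+1/(3D))(2-\operatorname{val}(u))}.$$

Then $x/t\to v$ and $x_{\rm Lose}=o(t^2)$. The polynomials of the three middle groups are nonnegative; for average vertices this follows from $x_u^2=x_{u'}x_{u''}$. The last one is nonnegative by the arithmetic-geometric inequality, since $x_o\ge t^{(3D+1)/(2D)}$. Hence $0\in S(v)$.

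Conversely, suppose $S(v)\neq\emptyset$. Along a sequence with $t\to0_+$ and $x/t\to v$, all the polynomials are at least $-O(t^2)$ on $[0,1]$. We may assume that the limits

$$g_u=\lim\frac{\log\max(x_u,t^2)}{\log t}\in[1,2]$$

exist. Taking $s=0$ gives $g_{\rm Lose}=2$. It also gives $g_u\ge\min(g_{u'},g_{u''})$ at max vertices and $g_u\ge\max(g_{u'},g_{u''})$ at min vertices.

At an average vertex with, say, $g_{u'}\ge g_{u''}$, take $s=t^a$ with $a=\frac12(g_{u'}-g_{u''})+2/D$. We get $x_ut^a\le t^{g_{u'}-o(1)}$, whence

$$g_u\ge\tfrac12(g_{u'}+g_{u''})-2/D .$$

In the last polynomial take $s=t^{g_o/(3D+1)}$. This gives $1+(D+1)g_o/(3D+1)\ge g_o$, that is, $g_o\le\frac32+\frac1{2D}$.

Let Max always move to a successor with the larger value of $2-g$, and let Min use any positional strategy. The quantity $2-g$ lies in $[0,1]$, vanishes at Lose, and loses at most $2/D$ in expectation at each step. From any vertex a sink is reached within $M$ steps with probability at least $2^{-M}$, so the expected duration is at most $M2^M$. Therefore

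$$\operatorname{val}(o)\ge\frac12-\frac{1+4M2^M}{2D}>\frac12-\frac1{2\cdot4^M}.$$

In view of its denominator, $\operatorname{val}(o)\ge\frac12$. □

The definition of $S(v)$ makes sense for any compact index set. By *bounded second order cone feasibility* we mean the following problem. Given rational affine maps $B_i$ with values in the symmetric $2\times2$ matrices, decide whether some $\xi\in[-1,1]^l$ makes all the $B_i(\xi)$ positive semidefinite. This problem contains, for instance, the comparison of a sum of square roots of integers with an integer.

**5.2 Theorem.** *Bounded second order cone feasibility reduces in polynomial time to deciding whether $S(v)\ne\emptyset$, where $T$ is a disjoint union of discs in the plane, the data are polynomials of degree at most $10$ on each disc, and $\bar y$ vanishes only at the centers.*

**Proof.** Include the bounds $|\xi_j|\le1$ among the $B_i$ as diagonal matrices. Let $B_i(\xi,\eta)$ be the linear map with $B_i(\xi,1)=B_i(\xi)$. Take $x=(x_0,\eta,\xi)$ and $v=(1,0,0)$. With $|s|$ the Euclidean norm, let $\bar y+Ax$ be given on separate unit discs by

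$$|s|^6+\langle B_i(\xi,\eta)s,s\rangle\quad\text{for each }i,\qquad\text{and}\qquad|s|^{10}-x_0|s|^2+\eta .$$

If $\xi^*$ is feasible, the arc $x=(t,\,t^{5/4},\,t^{5/4}\xi^*)$ makes all these functions nonnegative. Hence $0\in S(v)$.

Conversely, suppose they are at least $-O(t^2)$ along a sequence with $t\to0_+$ and $x/t\to v$. Taking $|s|^8=t/4$ in the last function, we get $\eta\ge ct^{5/4}$ for some $c>0$. Taking $|s|^6=t^2$ in the others, we see that the eigenvalues of $B_i(\xi,\eta)$ are at least $-O(t^{4/3})$. So those of $B_i(\xi/\eta)$ are at least $-O(t^{1/12})$. The sequence $\xi/\eta$ is therefore bounded, and its cluster points are feasible. □

The contrast with Theorem 4.1 can be traced to Lemma 1.1(a). On an interval, the two terms which cover a defect must have different orders of magnitude, and the game progresses at each random move. In the plane, $s_1^2$ and $s_2^2$ cover $s_1s_2$ at one and the same order.
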